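\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{mydef}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Log-Concavity of Multinomial Likelihood Functions\\ with Bounded Pseudo-Counts Under Interval Censoring\\ of Arbitrary Sums of Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a multinomial likelihood function under interval censoring of arbitrary, possibly overlapping, sums of frequencies becomes log-concave when each category is given a number of pseudo-counts that depends only on the number of categories. The same number serves for all derivatives of the likelihood in non-negative directions. When the frequencies are known to be large, any number above one half suffices for the likelihood, and the threshold one half is sharp.
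\end{abstract}

\section{Introduction}

Log-concavity of a likelihood function or posterior density rules out spurious local maxima. Using the Lorentzian polynomials of \citet{BH}, \citet{LL} proved that the multinomial likelihood is completely log-concave under interval constraints on either (a) the frequencies or (b) their partial sums. Many censoring schemes are of neither type because the reported sums overlap. Examples are the rounded margins of a contingency table and counts in moving windows.

In this note we allow interval constraints on the total frequencies of \emph{all} subsets of the $m$ categories at once. The likelihood $L(p)$ need not then be log-concave, but we prove that $(p_1\cdots p_m)^{\kappa}L(p)$ is, for a number $\kappa$ that depends on neither the sample size nor the constraints. The factor amounts to $\kappa$ pseudo-counts per category, or to a fixed Dirichlet prior. One can take $\kappa=0$ for a censoring scheme exactly when no two of its subsets cross, a case which contains (a) and (b). For every scheme, any $\kappa>1/2$ suffices once the frequencies are known to be large enough, and this is false if $1/2$ is replaced by a smaller constant. Crossing constraints destroy M-convexity, so our proof does not use Lorentzian polynomials. It rests on a covariance inequality for conditioned binomial vectors.

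\section{Preliminaries and notation}

Let $[m]=\{1,\ldots,m\}$ with $m\ge2$, write $x(B)=\sum_{j\in B}x_j$, and let
$$\Omega_{m,n}=\{x\in\Z_{\ge0}^m: x([m])=n\}.$$
Given a family $\mathcal A$ of subsets of $[m]$, a \emph{censoring set for} $\mathcal A$ is a non-empty set
$$S=\{x\in\Omega_{m,n}: l_B\le x(B)\le u_B \text{ for all } B\in\mathcal A\}$$
with integer bounds $l_B,u_B$. When no family is named, $\mathcal A$ consists of all subsets. This is the most general case, since the bounds $l_B=0$, $u_B=n$ impose nothing. The rectangles of \citet{LL} arise from the singletons, and their partial sum rectangles from the sets $\{1,\ldots,k\}$. The likelihood function is
\begin{equation}\label{eq:L}
L(p\mid S)=\sum_{x\in S}\frac{n!}{x!}\,p^x,\qquad x!=\prod_j x_j!,\quad p^x=\prod_jp_j^{x_j}.
\end{equation}
We put $\lambda_j=\min\{x_j:x\in S\}$, the least frequency of category $j$ compatible with the data. Log-concavity in $p$ refers to the positive orthant, and so implies log-concavity on the probability simplex. Absolute values of vectors and inequalities between vectors are taken componentwise, $\|\cdot\|$ is the Euclidean norm, $e_j$ is the $j$th unit vector, and $t^{\pm}=\max(\pm t,0)$.

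Two sets $B,B'$ \emph{cross} if $B\cap B'$, $B\setminus B'$, $B'\setminus B$ and $[m]\setminus(B\cup B')$ are all non-empty, as happens for a row and a column of a $2\times2$ table. Let $\pi_1,\ldots,\pi_4$ be the probabilities of these four parts. If $n=2$ and we observe only $x(B)=x(B')=1$, then
\begin{equation}\label{eq:cross}
L=2(\pi_1\pi_4+\pi_2\pi_3)=\tfrac14+4t^2\quad\text{at}\quad \pi=(\tfrac14+t,\tfrac14-t,\tfrac14-t,\tfrac14+t).
\end{equation}
This is not log-concave, and the following definition measures the failure. For $a\in\R_{\ge0}^m$ let $\partial_a=\sum_ja_j\,\partial/\partial p_j$.

\begin{mydef}
A polynomial $f$ with non-negative coefficients is \emph{completely log-concave with $\kappa$ pseudo-counts} if $(p_1\cdots p_m)^\kappa\,\partial_{a_1}\cdots\partial_{a_k}f$ is identically zero or log-concave for every $k\ge0$ and all $a_1,\ldots,a_k\in\R^m_{\ge0}$.
\end{mydef}

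For $\kappa=0$ this is the complete log-concavity of \citet{AOV}. We shall test it by means of covariances. If $f(p)=\sum_xc_xp^x\not\equiv0$ and $X$ has the law $P[X=x]=c_xp^x/f(p)$, then differentiation gives
$$p_ip_j\frac{\partial^2}{\partial p_i\partial p_j}\log\big(p_1^{\kappa_1}\cdots p_m^{\kappa_m}f\big)=\Cov(X_i,X_j)-1\{i=j\}(\E X_j+\kappa_j).$$
Hence $p_1^{\kappa_1}\cdots p_m^{\kappa_m}f$ is log-concave if and only if, for every positive $p$,
\begin{equation}\label{eq:crit}
\Var(\alpha\cdot X)\le\sum_j\alpha_j^2(\E X_j+\kappa_j)\qquad\text{for all }\alpha\in\R^m.
\end{equation}
Three lines of earlier work, (a)--(c), bear on this inequality.

(a) A set $S\subseteq\Omega_{m,n}$ is \emph{M-convex} if, whenever $x,x'\in S$ and $x_i>x_i'$, some $j$ has $x_j<x_j'$ and $x-e_i+e_j\in S$. \emph{The polynomial \eqref{eq:L} is completely log-concave if and only if $S$ is M-convex} \citep[Theorems 2.30 and 3.10]{BH}. Constraints on nested or disjoint sets are a standard source of M-convexity \citep{Murota}. This theory settles the case $\kappa=0$.

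(b) Conditioning a Gaussian vector on a convex set does not increase its covariance matrix \citep{BL}, and \eqref{eq:crit} is a lattice analogue with an additive error. Multiplicative bounds $\Var(\alpha\cdot X)\le c\sum_j\alpha_j^2\E X_j$ are studied by \citet{AASV} under the name of fractional log-concavity. \citet{CW} derive such bounds from a local curvature condition, which for $c=1$ is equivalent to complete log-concavity. A bound with a fixed $c>1$ yields \eqref{eq:crit} only with $\kappa_j$ of order $n$.

(c) \citet[Theorem 1.4]{LMY} prove that the number of lattice points in a polytope with a unimodular constraint matrix is midpoint log-concave in the right-hand side. Their key step says that the central fiber of a box is the largest. It is proved by counting pairs of points, a method they trace to \citet{CI}. Their theorem concerns the bounds rather than $p$, and general censoring schemes are not unimodular. We show below that the method applies to every integer matrix if the shifts are sufficiently divisible.

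We also use three classical facts. The Pr\'ekopa--Leindler inequality says that non-negative measurable functions with $h((z+z')/2)\ge\sqrt{f(z)g(z')}$ for all $z,z'$ satisfy $(\int h)^2\ge\int f\int g$ \citep[see][]{BL}. Dirichlet's theorem says that for $x\in\R^\nu$ and an integer $Q\ge2$ there are an integer $1\le t\le Q^\nu$ and $z\in\Z^\nu$ with $\|tx-z\|_\infty\le1/Q$. The Hoffman--Kruskal theorem implies that a non-empty polytope with integer bounds and a totally unimodular constraint matrix (all minors $0$ or $\pm1$) contains an integer point. For the last two see \citet{Schrijver}.

Theorem~\ref{thm:zero} below records when no pseudo-counts are needed. Our main result is Theorem~\ref{thm:main}, which covers every censoring set. Theorem~\ref{thm:tu} gives an explicit constant in a common special case, and Theorem~\ref{thm:sharp} gives lower bounds.

\section{Proofs of log-concavity}

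We begin with the simple case. It follows from the known results in (a), and we include the short argument for completeness.

\begin{theorem}\label{thm:zero}
If no two members of $\mathcal A$ cross, then $L(p\mid S)$ is completely log-concave for every censoring set $S$ for $\mathcal A$. Otherwise some such likelihood is not log-concave.
\end{theorem}

\begin{proof}
The second assertion is \eqref{eq:cross}. For the first, replace each member containing $m$ by its complement, adjusting the bounds, and discard the empty set. Then adjoin $[m]$ and the singletons. Any two members are now nested or disjoint, and each member with more than one element is partitioned by its maximal proper submembers, its \emph{children}.

Let $x,x'\in S$ with $x_i>x'_i$, and put $z=x'-x$. Let $B$ be the smallest member with $i\in B$ and $z(B)\ge0$. Its child containing $i$ has negative $z$-sum, so another child has positive $z$-sum. Descend from that child through children with positive $z$-sum to a singleton $\{j\}$. A member $B'$ containing $i$ but not $j$ has $x(B')>x'(B')$, and one containing $j$ but not $i$ has $x(B')<x'(B')$. Thus $x_j<x_j'$ and $x-e_i+e_j\in S$, so $S$ is M-convex.
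\end{proof}

Crossing constraints require a different argument.

\begin{theorem}\label{thm:main}
For every $m\ge2$ and $\varepsilon>0$ there is a constant $K=K(m,\varepsilon)$ with the following property. For every $n$, every censoring set $S\subseteq\Omega_{m,n}$, every $k\ge0$ and all $a_1,\ldots,a_k\in\R^m_{\ge0}$, the function
$$p_1^{\kappa_1}\cdots p_m^{\kappa_m}\;\partial_{a_1}\cdots\partial_{a_k}L(p\mid S)$$
is identically zero or log-concave whenever
$$\kappa_j\ge\frac12+\varepsilon+\frac{K}{\sqrt{1+(\lambda_j-k)^+}}\qquad(j=1,\ldots,m).$$
In particular:
\begin{itemize}
\item[(i)] there is a number $\kappa(m)$, depending only on $m$, such that every $L(p\mid S)$ is completely log-concave with $\kappa(m)$ pseudo-counts;
\item[(ii)] for every $\kappa>1/2$, the function $(p_1\cdots p_m)^\kappa L(p\mid S)$ is log-concave as soon as $\min_j\lambda_j$ exceeds a number depending only on $m$ and $\kappa$.
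\end{itemize}
\end{theorem}

The proof uses five lemmas. The first two compare a lattice sum with its translates. The next two deduce variance inequalities for a conditioned binomial vector in certain integer directions, and the last passes to all real directions. We then reduce the theorem to the binomial case by taking two independent samples.

\begin{lemma}\label{lem:mod}
For every integer matrix $M$ with $\nu$ columns there is an even integer $q\ge2$ with the following property. For every $d\in\Z^\nu$, every $0$--$1$ vector $\eta$ and every vector $v$ with entries in $q\Z$, some $d'\in d+2\Z^\nu$ satisfies
$$|Md'-\eta|\le|Md-\eta-v|.$$
\end{lemma}

\begin{proof}
Suppose not. For each $t\ge2$ take a counterexample $(d^{(t)},\eta^{(t)},v^{(t)})$ with $q=t!$, and put $z^{(t)}=Md^{(t)}-\eta^{(t)}-v^{(t)}$. Pass to a subsequence along which $\eta^{(t)}=\eta$ is constant, $d^{(t)}$ lies in a fixed coset $d+2\Z^\nu$, and each component of $z^{(t)}$ either is constant or tends to infinity in absolute value. Let $I$ index the constant components, and let $\Lambda=\{(2Mx)_I:x\in\Z^\nu\}$.

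The vector $w=(z^{(t)}+\eta-Md)_I$ does not depend on $t$, and it lies in $\Lambda+t!\,\Z^I$ for infinitely many $t$. Its image in $\Z^I/\Lambda$ is therefore divisible by every positive integer. In a finitely generated abelian group only zero has this property, so $w=(2Mx)_I$ for some $x\in\Z^\nu$. Put $d'=d+2x$. The fixed vector $Md'-\eta$ agrees with $z^{(t)}$ on $I$, so $|Md'-\eta|\le|z^{(t)}|$ for large $t$, a contradiction.
\end{proof}

Call a function $\R\to[0,\infty)$ a \emph{weight} if it is log-concave and tends to zero at $\pm\infty$. Part (i) of the next lemma is a lattice form of the inequality of \citet{Anderson}. Its induction is that of \citet[Lemmas 3.2 and 3.3]{LMY}, with Lemma~\ref{lem:mod} taking the place of unimodularity.

\begin{lemma}\label{lem:shift}
Let $M$ and $q$ be as in Lemma~\ref{lem:mod}, with $M$ of rank $\nu$. Let $\Gamma$ be a coset of $2\Z^\nu$ in $\Z^\nu$, let $f_i$ be a weight for each row $i$ of $M$, and put
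$$F(c)=\sum_{d\in\Gamma}\prod_if_i\big((Md)_i-c_i\big).$$
Let $v$ have entries in $q\Z$. Then
\begin{itemize}
\item[(i)] if all $f_i$ are even, $F(\eta+v)\le F(\eta)$ for every $0$--$1$ vector $\eta$;
\item[(ii)] in all cases, $F(v)F(-v)\le F(0)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The substitution $d=w+t$, $d'=w-t$ matches the pairs $d,d'\in\Gamma$ bijectively with the pairs $w,t\in\Z^\nu$ for which $w+t\in\Gamma$.

\textbf{(i)} On the integers, an even weight is a non-negative mixture of indicators of bounded symmetric intervals. It therefore suffices to show that the counts
$$N(\Gamma,c,r)=\#\{d\in\Gamma:|Md-c|\le r\}$$
satisfy $N(\Gamma,\eta+v,r)\le N(\Gamma,\eta,r)$ for all cosets $\Gamma$ and all integer vectors $r$. Both sides vanish if $r$ has a negative entry. For $r\ge0$ we use induction on $\sum_ir_i$. The two conditions $|M(w\pm t)-c|\le r$ together say that $|Mw-c|\le r-|Mt|$. Counting ordered pairs of distinct points thus gives
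$$N(\Gamma,c,r)\{N(\Gamma,c,r)-1\}=\sum_{t\ne0}N(\Gamma+t,c,r-|Mt|).$$
Since $Mt\neq0$ for $t\ne0$, each term on the right is at least as large for $c=\eta$ as for $c=\eta+v$. Writing $N_0=N(\Gamma,\eta,r)$ and $N_1=N(\Gamma,\eta+v,r)$, we obtain $N_1(N_1-1)\le N_0(N_0-1)$. Hence $N_1\le N_0$ unless $N_1=1$ and $N_0=0$, and Lemma~\ref{lem:mod} excludes that case.

\textbf{(ii)} The same substitution gives
$$F(v)F(-v)=\sum_{w\in\Z^\nu}\ \sum_{t\in\Gamma+w}\ \prod_ig_{i,w}\big((Mt)_i-v_i\big),$$
where $g_{i,w}(u)=f_i((Mw)_i+u)f_i((Mw)_i-u)$ is an even weight. Apply (i) with $\eta=0$ to each inner sum.
\end{proof}

We now introduce the binomial model. Fix an integer matrix $M_0$ with $\nu$ columns. Let $M$ consist of $M_0$ stacked on two $\nu\times\nu$ identity matrices, and let $q$ be given by Lemma~\ref{lem:mod}. Thus $q$ depends only on $M_0$. Given $y\in\Z^\nu_{\ge0}$, take a vector with independent components, the $j$th being a sum of $y_j$ independent fair signs. Let $D$ have the law of this vector conditioned to lie in $\{d:|M_0d|\le r\}$, where $r$ is any real vector for which that event has positive probability. Then $D$ and $-D$ have the same law. Put $s_j=y_j+1$, and for $b,b'\in\R^\nu$ define
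$$T_b=\sum_j\frac{b_jD_j}{s_j},\qquad\beta(b)=\sum_j\frac{b_j^2}{s_j},\qquad H(b,b')=\sum_j\frac{b_jb'_j}{s_j}-\E[T_bT_{b'}].$$
Our aim is to show that $H$ is nearly positive semidefinite. The letter $C$ denotes positive absolute constants, which may change from line to line. We first note three consequences (C1)--(C3) of these definitions.

\medskip\noindent\textbf{(C1)} \emph{There are even weights $f_j$ such that, for $d\in\Gamma=y+2\Z^\nu$,}
\begin{equation}\label{eq:law}
P[D=d]\ \propto\ 1\{|M_0d|\le r\}\prod_jf_j(d_j)\prod_je^{-d_j^2/(2s_j)}.
\end{equation}

Let $0\le y'\le y_j$. For $0<x<y'$, the second difference of $-\log\binom{y'}{x}$ in $x$ is
$$\log\Big(1+\frac1x\Big)+\log\Big(1+\frac1{y'-x}\Big)\ge\frac1{x+\frac12}+\frac1{y'-x+\frac12}\ge\frac4{y'+1}\ge\frac4{s_j}.$$
The second difference of $(2x-y')^2/(2s_j)$ is $4/s_j$. Hence $\binom{y'}{(y'+u)/2}e^{u^2/(2s_j)}$ is even and log-concave on $u\in\{-y',-y'+2,\ldots,y'\}$. Interpolate its logarithm linearly and set the function to zero outside $[-y',y']$. This gives an even weight, and $f_j$ is the case $y'=y_j$.

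\medskip\noindent\textbf{(C2)} \emph{For $b\in q\Z^\nu$ and $t\in\Z$, we have $\E e^{tT_b}\le e^{t^2\beta(b)/2}$.}

\smallskip
The right side of \eqref{eq:law} has one even weight for each row of $M$. Shifting only the Gaussian weights by $tb$ multiplies it by $\exp\{t\sum_jb_jd_j/s_j-t^2\beta(b)/2\}$. Now apply Lemma~\ref{lem:shift}(i) with $\eta=0$.

\medskip\noindent\textbf{(C3)} \emph{Suppose $y_j\ge1$, and let $\xi=\pm1$ be a random sign with $\E[\xi\mid D]=D_j/y_j$. For $b\in q\Z^\nu$, the variable $Z=\xi T_b-b_j/s_j$ satisfies $\E e^{tZ}\le e^{t^2\beta(b)/2}$ for all $t\in\Z$.}

\smallskip
The pairs $(D,\xi)$ and $(-D,-\xi)$ have the same law, so $Z$ is distributed as $T_b-b_j/s_j$ given $\xi=1$. Conditioning on $\xi=1$ replaces the factor $\binom{y_j}{x}$, where $x=(y_j+d_j)/2$, by $\frac{x}{y_j}\binom{y_j}{x}=\binom{y_j-1}{x-1}$. By the case $y'=y_j-1$ above, this equals $\tilde f_j(d_j-1)e^{-(d_j-1)^2/(2s_j)}$ for an even weight $\tilde f_j$. Now argue as for (C2), with $\eta$ equal to $1$ on the two identity rows belonging to $j$ and $0$ elsewhere.

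\medskip
The next lemma smooths $D$ with Gaussian noise. Its second part says that a second moment close to the Gaussian value prevents the fourth moment from falling much below the Gaussian value.

\begin{lemma}\label{lem:smooth}
Let $J\subseteq[\nu]$ be non-empty, let $\theta\in\R^J$ be a unit vector, and put
$$\tau=\sum_{j\in J}\frac{\theta_jD_j}{\sqrt{s_j}},\qquad\gamma=\frac{q^2}4\sum_{j\in J}\frac1{s_j}.$$
Then $\E\tau^2\le e^{4\gamma}$. If $\gamma\le1$, then for every $A\ge1$,
$$3-\E\tau^4\le(6+2A)(1-\E\tau^2)+C(A^{-1}+\gamma A).$$
\end{lemma}

\begin{proof}
Write $\bar d=(d_j/\sqrt{s_j})_{j\in J}$. Let $R(d)$ be the right side of \eqref{eq:law} without the Gaussian factors indexed by $J$, and define the positive even function
$$\Phi(z)=\sum_{d\in\Gamma}R(d)e^{-\|\bar d-z\|^2},\qquad z\in\R^J.$$
By Lemma~\ref{lem:shift}(ii), $\Phi(z+\tilde v)\Phi(z-\tilde v)\le\Phi(z)^2$ for all real $z$ and all $\tilde v$ in the lattice $\prod_{j\in J}(q/\sqrt{s_j})\Z$. Given any $v\in\R^J$, round each component at random to a neighboring lattice value, so that $\E\tilde v=v$ and $\E\|\tilde v-v\|^2\le\gamma$. The function $\log\Phi(z)+\|z\|^2$ is convex, being the logarithm of a sum of exponentials of affine functions. Jensen's inequality gives $\log\Phi(z\pm v)\le\E\log\Phi(z\pm\tilde v)+\gamma$, and so
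\begin{equation}\label{eq:approx}
\Phi(z+v)\Phi(z-v)\le e^{2\gamma}\Phi(z)^2\qquad(z,v\in\R^J).
\end{equation}

Let $G$ be a standard Gaussian vector in $\R^J$, independent of $D$. Completing the square shows that $W=(\bar D+G)/\sqrt2$ has density proportional to $e^{-\|w\|^2/2}\Phi(w/\sqrt2)$. Thus $U=\theta\cdot W$ has density $\varphi\rho$, where $\varphi$ is the standard normal density and
$$\rho(u)\ \propto\ \int_{\theta^\perp}\Phi\big((u\theta+z)/\sqrt2\big)e^{-\|z\|^2/2}\,dz.$$
(There is no integration if $J$ has one element.) The function $\psi=\log\rho$ is continuous and even. By \eqref{eq:approx} and the Pr\'ekopa--Leindler inequality,
$$\psi\Big(\frac{u+u'}2\Big)\ge\frac{\psi(u)+\psi(u')}2-\gamma.$$
For $a\ge0$, let $u\in[0,a]$ minimize $\psi$ on $[-a,a]$. As $u$ is the midpoint of $a$ and $2u-a\in[-a,a]$, we get $\psi(u)\ge\{\psi(a)+\psi(u)\}/2-\gamma$, that is, $\psi(u)\ge\psi(a)-2\gamma$. So $\tilde\rho(a)=\min_{|u|\le|a|}\rho(u)$ satisfies
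$$e^{-2\gamma}\rho\le\tilde\rho\le\rho.$$
Being even and non-increasing on $[0,\infty)$, the function $\tilde\rho$ is a non-negative mixture of indicators of symmetric intervals, possibly including $\R$.

Since $\int_{-a}^a(1-u^2)\varphi(u)\,du=2a\varphi(a)\ge0$, we have $\int u^2\varphi\tilde\rho\le\int\varphi\tilde\rho\le1$. Hence $\E U^2\le e^{2\gamma}$, and $\E\tau^2=2\E U^2-1\le e^{4\gamma}$.

For the second assertion let $g(u)=u^4-6u^2+3+A(1-u^2)$. Using $A-a^2\ge-a^4/(4A)$, we find
$$\int_{-a}^ag\varphi=2a\varphi(a)(A+3-a^2)\ge-\frac{a^5\varphi(a)}{2A}\ge-\frac CA\int_{-a}^a\varphi,$$
so $\int g\varphi\tilde\rho\ge-C/A$. Also $g(u)\ge-6-Au^2$ and $0\le\rho-\tilde\rho\le2\gamma\rho$, so $\int g\varphi(\rho-\tilde\rho)\ge-2\gamma(6+Ae^2)$. Therefore $\E g(U)\ge-C(A^{-1}+\gamma A)$. Finally, $U=(\tau+\theta\cdot G)/\sqrt2$ gives
$$4\E g(U)=\E\tau^4-3+(6+2A)(1-\E\tau^2),$$
and the assertion follows.
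\end{proof}

The error terms in the next lemma involve only those $s_i$ for which $b_i\ne0$. This is what allows the frequencies to be of very different sizes.

\begin{lemma}\label{lem:lattice}
There is an absolute constant $C_0$ such that, for all $b\in q\Z^\nu$ and all $j$, writing $h=H(b,b)$ and $\beta=\beta(b)$,
$$h^-\le C_0\beta^{5/2}\qquad\text{and}\qquad|H(e_j,b)|\le4h^++\frac{3b_j^2}{s_j^2}+C_0\beta^{5/2}.$$
\end{lemma}

\begin{proof}
We may assume $b\ne0$. Put $T=T_b$ and $c=b_j/s_j$, so that $h=\beta-\E T^2$. Since $b_j$ is even, $|c|\le\beta/2$ and $|c|/s_j\le c^2$. If $y_j=0$, then $s_j=1$ and $H(e_j,b)=b_j$, so the second inequality is immediate. In proving that inequality we therefore assume $y_j\ge1$. Take $Z=\xi T-c$ from (C3) and put $\zeta=\E Z$. Then $\E[D_jT]=y_j(\zeta+c)$, whence
\begin{equation}\label{eq:Hej}
|H(e_j,b)|=\Big|\frac c{s_j}-\frac{y_j}{s_j}\zeta\Big|\le c^2+|\zeta|.
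\end{equation}
We consider separately (a) $\beta\ge1/2$ and (b) $\beta<1/2$.

\textbf{(a)} Suppose $\beta\ge1/2$. By (C2) and the convexity of $u\mapsto\cosh\sqrt u$, we have $\cosh\sqrt{\E T^2}\le e^{\beta/2}$. Thus $\sqrt{\E T^2}\le\beta/2+\log2\le2\beta$ and $h^-\le4\beta^2\le C\beta^{5/2}$. By (C3) and Jensen's inequality, $|\zeta|\le\beta/2\le C\beta^{5/2}$. With \eqref{eq:Hej} this settles the case.

\textbf{(b)} Suppose $\beta<1/2$. We have four further consequences.

\medskip\noindent\textbf{(C4)} \emph{$\E|T|^3\le C\beta^{3/2}$ and $\E|Z|^5\le C\beta^{5/2}$.}

\smallskip
Taking $t=\pm\lceil\beta^{-1/2}\rceil$ in (C2) and (C3) bounds both $\E e^{|T|/\sqrt\beta}$ and $\E e^{|Z|/\sqrt\beta}$ by $2e^2$.

\medskip\noindent\textbf{(C5)} $3\beta^2-\E T^4\le6h^++C\beta^{5/2}$.

\smallskip
Use Lemma~\ref{lem:smooth} with $J=\{i:b_i\ne0\}$, $\theta_i=b_i/\sqrt{s_i\beta}$ and $A=\beta^{-1/2}$. Then $\tau=T/\sqrt\beta$, and $\gamma\le\beta/4$ because $|b_i|\ge q$ on $J$. The lemma bounds the left side by $(6\beta+2\sqrt\beta)h+C\beta^{5/2}$, and $6\beta+2\sqrt\beta\le6$.

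\medskip\noindent\textbf{(C6)} $h^-\le C\beta^{5/2}$.

\smallskip
By (C2),
$$1+\tfrac12\E T^2+\tfrac1{24}\E T^4\le\E\cosh T\le1+\tfrac12\beta+\tfrac18\beta^2+C\beta^3.$$
So $-h\le(3\beta^2-\E T^4)/12+C\beta^3$. If $h<0$, then (C5) bounds this by $C\beta^{5/2}$.

\medskip\noindent\textbf{(C7)} $|\zeta|\le4h^++2c^2+C\beta^{5/2}$.

\smallskip
The exponential function dominates its Taylor polynomial of degree five on all of $\R$, so
$$\tfrac43(e^z-1)+\tfrac16(e^{-2z}-1)\ge z+z^2+\tfrac16z^4-\tfrac1{30}z^5.$$
Substitute $z=Z$ and $z=-Z$ and take expectations. By (C3) and (C4),
$$|\zeta|+\E Z^2+\tfrac16\E Z^4\le\beta+\tfrac12\beta^2+C\beta^{5/2}.$$
Since $\xi T=Z+c$, we have $\E Z^2=\E T^2-2c\zeta-c^2$. By convexity of the fourth power and (C4), we also have $\E Z^4\ge\E T^4-4|c|\,\E|T|^3\ge\E T^4-C\beta^{5/2}$. Hence
$$|\zeta|\le h+2c\zeta+c^2+\tfrac16(3\beta^2-\E T^4)+C\beta^{5/2}\le2h^++\tfrac12|\zeta|+c^2+C\beta^{5/2},$$
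by (C5) and $2|c|\le\beta<1/2$. This gives (C7).

\medskip
The lemma follows from (C6), (C7) and \eqref{eq:Hej}.
\end{proof}

\begin{lemma}\label{lem:cov}
For every $\varepsilon>0$ there is $K$, depending only on $M_0$ and $\varepsilon$, such that for all $y$, $r$ and $\alpha\in\R^\nu$,
$$\E(\alpha\cdot D)^2\le\sum_j\alpha_j^2\Big(y_j+1+\varepsilon+\frac K{\sqrt{1+y_j}}\Big).$$
\end{lemma}

\begin{proof}
Fix an integer $N\ge\max(4\nu,6/\varepsilon)$, and put $b_*=q(qN)^\nu$ and $K=4C_0\nu^{5/2}b_*^3$. Define an inner product by
$$\langle x,x'\rangle=\sum_j\Big(\frac6N+\frac K{\sqrt{s_j}}\Big)\frac{x_jx_j'}{s_j^2},$$
and let $\omega$ be the maximum of $-H(x,x)/\langle x,x\rangle$ over $x\ne0$. It suffices to show $\omega\le1$, since the inequality $-H(x,x)\le\langle x,x\rangle$ at $x_j=\alpha_js_j$ implies the assertion.

Suppose $\omega>0$, and let $x$ be a maximizer with $\|x\|_\infty=1$. Stationarity gives $H(x,\cdot)=-\omega\langle x,\cdot\rangle$. By Dirichlet's theorem with $Q=qN$, some positive multiple of $x$ has the form
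$$qtx=b+\delta,\qquad b\in q\Z^\nu,\quad0<\|b\|_\infty\le b_*,\quad\|\delta\|_\infty\le1/N.$$
Write $h=H(b,b)$ and $\beta=\beta(b)$. By Lemma~\ref{lem:lattice} and $N\ge4\nu$,
\begin{align*}
\omega\langle b+\delta,b\rangle=-h-\sum_j\delta_jH(e_j,b)
&\le-h+h^++\frac3N\sum_j\frac{b_j^2}{s_j^2}+C_0\beta^{5/2}\\
&\le\frac3N\sum_j\frac{b_j^2}{s_j^2}+2C_0\beta^{5/2}.
\end{align*}
Now $\beta^{5/2}\le\nu^{5/2}\max_j|b_j|^5s_j^{-5/2}\le\nu^{5/2}b_*^3\sum_jb_j^2s_j^{-5/2}$, so the right side is at most $\langle b,b\rangle/2$. On the other hand $(b_j+\delta_j)b_j\ge b_j^2/2$ for every $j$, because $b_j$ is an integer and $|\delta_j|\le1/2$. Thus $\langle b+\delta,b\rangle\ge\langle b,b\rangle/2>0$, and $\omega\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $l_{[m]}=u_{[m]}=n$. Differentiating \eqref{eq:L} gives
$$\partial_{a_1}\cdots\partial_{a_k}L(p\mid S)=n!\sum_{x\in\Z^m_{\ge0}}\ \sum_{i_1,\ldots,i_k}1\{x+e_{i_1}+\cdots+e_{i_k}\in S\}\,\frac{p^x}{x!}\prod_{t=1}^ka_{t,i_t}.$$
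Suppose this is not identically zero, and fix a positive $p$. Let $(X,I_1,\ldots,I_k)$ have probabilities proportional to the summands, and put $\tilde X=X+\sum_te_{I_t}$. We must verify \eqref{eq:crit} for $X$.

Take an independent copy, denoted by primes. Condition on $X+X'=(y_1,\ldots,y_m)$ and on each of the unordered pairs $\{I_t,I_t'\}$. Put $D_j=X_j-X_j'$. For $i<j$, let $y_{ij}$ be the number of $t$ with $\{I_t,I'_t\}=\{i,j\}$, and put
$$D_{ij}=\#\{t:I_t=i,\ I'_t=j\}-\#\{t:I_t=j,\ I_t'=i\}.$$
The conditioning fixes $w=\tilde X+\tilde X'$, while
$$\tilde X-\tilde X'=\sum_jD_je_j+\sum_{i<j}D_{ij}(e_i-e_j).$$
Both $\tilde X$ and $\tilde X'$ lie in $S$ exactly when
\begin{equation}\label{eq:sym}
|(\tilde X-\tilde X')(B)|\le\min\{2u_B-w(B),\ w(B)-2l_B\}\qquad\text{for all }B\subseteq[m].
\end{equation}
In the joint probability of the two copies, the factors involving $p$ and the $a_t$ are fixed by the conditioning. The factor $1/(X!\,X'!)$ is proportional to $\prod_j\binom{y_j}{X_j}$, and the two orderings of each pair of distinct indices carry equal weight. Hence the vector $D=((D_j),(D_{ij}))$ follows the binomial model with $\nu=m+\binom m2$ and parameters $((y_j),(y_{ij}))$. Its constraints \eqref{eq:sym} have the form $|M_0D|\le r$ for an integer matrix $M_0$ that depends only on $m$.

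Apply Lemma~\ref{lem:cov} to $\alpha\in\R^m$, extended by zeros, and average over the conditioning. Since $y_j\ge(\lambda_j-k)^+$ and $y_j$ has mean $2\E X_j$, we obtain
$$\Var(\alpha\cdot X)=\tfrac12\E\{\alpha\cdot(X-X')\}^2\le\sum_j\alpha_j^2\Big(\E X_j+\frac12+\frac\varepsilon2+\frac K{2\sqrt{1+(\lambda_j-k)^+}}\Big).$$
This implies \eqref{eq:crit}. For (i) take $\kappa(m)=1+K(m,1/2)$. For (ii) take $k=0$ and $\varepsilon=(\kappa-1/2)/2$.
\end{proof}

Call $\mathcal A$ \emph{unimodular} if the indicator vectors of its members and of $[m]$ form a totally unimodular matrix. Standard examples are the family of all blocks $\{i,\ldots,j\}$, which covers all differences of partial sums, and the family of cells, rows and columns of a two-way table. For such families and frequencies of comparable size, the constant is explicit and linear in $m$.

\begin{theorem}\label{thm:tu}
Let $S$ be a censoring set for a unimodular family. Suppose that $2m\le\lambda\le x_j\le R\lambda$ for all $x\in S$ and all $j$. Then $(p_1\cdots p_m)^{\kappa}L(p\mid S)$ is log-concave for $\kappa=\frac12+4mR$.
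\end{theorem}

\begin{proof}
Repeat the preceding reduction with $k=0$, keeping only the rows for $\mathcal A$ and $[m]$. Then $\nu=m$ and $M$ is totally unimodular. For $\eta=0$, Lemma~\ref{lem:mod} now holds with $q=2$. Indeed, $r=|Md-v|$ is congruent to $Md$ modulo $2$, so the polytope
$$\{x:(-r-Md)/2\le Mx\le(r-Md)/2\}$$
has integer bounds. It contains $-d/2$, hence also an integer point $x$, and we take $d'=d+2x$.

Lemmas~\ref{lem:shift}(ii) and~\ref{lem:smooth} use only the case $\eta=0$, so they too hold with $q=2$. With $J=[m]$ we have $\gamma\le m/(2\lambda+1)$, and therefore $\E(\alpha\cdot D)^2\le e^t\sum_j\alpha_j^2(y_j+1)$ for $t=4m/(2\lambda+1)\le1$. Averaging gives $\Var(\alpha\cdot X)\le e^t\sum_j\alpha_j^2(\E X_j+\frac12)$. Finally, $(e^t-1)(\E X_j+\frac12)\le2t(R\lambda+\frac12)\le4mR$, so \eqref{eq:crit} holds.
\end{proof}

We conclude by showing that the constant $1/2$ in Theorem~\ref{thm:main} cannot be lowered, and that $\kappa(m)$ must grow at least exponentially.

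\begin{theorem}\label{thm:sharp}
(a) Let $m\ge4$ be even and $\kappa<\frac12-\frac1m$. There are censoring sets with $\min_j\lambda_j$ arbitrarily large for which $(p_1\cdots p_m)^\kappa L(p\mid S)$ is not log-concave, even on the probability simplex.

(b) Let $m\ge5$ and $k=\lfloor(m-1)/2\rfloor$. Any valid $\kappa(m)$ in Theorem~\ref{thm:main}(i) is at least $4^{k-3}-2^{k-3}$.
\end{theorem}

\begin{proof}
\textbf{(a)} Take $n=mN$, and impose $x_j+x_{j+1}=2N$ for $j<m$ and $N/2\le x_j\le3N/2$ for all $j$, with $N$ even. Then $S$ consists of the points $(N,\ldots,N)+t\alpha$ with integer $|t|\le N/2$, where $\alpha=(1,-1,\ldots,1,-1)$. At the uniform $p$, the law of $t$ is $P(t)\propto\{(N+t)!\,(N-t)!\}^{-m/2}$, and $\E X_j=N$. With $\bar N=N+\frac12$,
$$\log\frac{P(t+1)}{P(t)}=-m\operatorname{artanh}\frac{t+\frac12}{\bar N}.$$
Expanding and summing gives $P(t)\propto\exp\{-t^2/(2\sigma^2)-V(t)\}$, where $\sigma^2=\bar N/m$ and
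$$0\le V(t)=\frac{mt^4}{12\bar N^3}+O\Big(\frac{t^2}{N^3}+\frac{t^6}{N^5}\Big).$$
Here $m$ is fixed and $N\to\infty$. Write $e^{-V}=1-V+O(V^2)$ and replace the Gaussian sums by integrals, which by Poisson summation and the Gaussian tail bound incurs exponentially small errors. Since the Gaussian fourth and sixth moments are $3\sigma^4$ and $15\sigma^6$,
$$\E t^2=\sigma^2-\frac{m(15-3)\sigma^6}{12\bar N^3}+O(N^{-1})=\frac{N+\frac12}m-\frac1{m^2}+O(N^{-1}).$$
For this $\alpha$, inequality \eqref{eq:crit} reads $m^2\E t^2\le m(N+\kappa)$, which fails for large $N$. The corresponding direction $(\alpha_jp_j)_j$ is tangent to the simplex.

\textbf{(b)} Define $v\in\Z^m$ by $v_1=1$, $v_2=0$,
$$v_{2i+1}=v_{2i+2}=-(v_{2i-1}+v_{2i})\quad(1\le i<k),\qquad v_{2k+1}=-(v_1+\cdots+v_{2k}),$$
and $v_m=0$ if $m$ is even. Then $|v_{2k}|=2^{k-2}$. Let $n$ be the common sum of the entries of $v^+$ and of $v^-$. Require $0\le x_1\le1$ and $x_2=0$, and also $x_m=0$ if $m$ is even. For $1\le i<k$, fix the sums $x_{2i-1}+x_{2i}+x_{2i+1}$ and $x_{2i-1}+x_{2i}+x_{2i+2}$ at the values they take at both $v^+$ and $v^-$. Then $x_1$ determines $x$, so $S=\{v^+,v^-\}$. By varying $p_1$ we can make the two points equally likely. Then $X_{2k}$ has variance $4^{k-3}$ and mean $2^{k-3}$, and \eqref{eq:crit} with $\alpha=e_{2k}$ gives the bound.
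\end{proof}

\begin{remark}
Let $\kappa_1,\ldots,\kappa_m$ be as in Theorem~\ref{thm:main} with $k=0$. Under a Dirichlet prior whose parameters exceed $1+\kappa_j$, the posterior density is strictly log-concave and has a unique mode. The theorem also limits how misleading a stationary point of the unpenalized likelihood can be. If $\hat p$ is an interior stationary point of $L$ on the simplex, the tangent-plane inequality for $\log L+\sum_j\kappa_j\log p_j$ gives
$$\log\frac{L(p\mid S)}{L(\hat p\mid S)}\le\sum_j\kappa_j\Big(\frac{p_j}{\hat p_j}-1-\log\frac{p_j}{\hat p_j}\Big)$$
for all interior $p$ in the simplex, with coefficients that do not grow with $n$.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} applies unchanged to interval constraints on any fixed finite set of integer linear forms in the frequencies, with $K$ depending on the forms. Because Lemma~\ref{lem:mod} is proved by compactness, we have no explicit upper bound on $\kappa(m)$ to compare with Theorem~\ref{thm:sharp}(b). We have also not decided whether $\kappa=1/2$ itself suffices in Theorem~\ref{thm:main}(ii).
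\end{remark}

\section{Acknowledgment}

The pair-counting induction in Lemma~\ref{lem:shift} is due to \citet{CI} and \citet{LMY}, and the unimodular case of that lemma with $\eta=0$ is essentially contained in the latter paper. Replacing a nearly concave function by a nearby regular one, as in Lemma~\ref{lem:smooth}, is an idea of \citet{HU}. The use of simultaneous approximation in Lemma~\ref{lem:cov} is in the spirit of \citet{FT}.

\begin{thebibliography}{99}

\bibitem[Alimohammadi et al.(2021)]{AASV}
Y.~Alimohammadi, N.~Anari, K.~Shiragur and T.-D.~Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. In \emph{Proceedings of the 53rd ACM Symposium on Theory of Computing}, 2021.

\bibitem[Anari et al.(2018)]{AOV}
N.~Anari, S.~Oveis Gharan and C.~Vinzant. Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids. In \emph{Proceedings of the 59th IEEE Symposium on Foundations of Computer Science}, 2018.

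\bibitem[Anderson(1955)]{Anderson}
T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society}, 6:170--176, 1955.

\bibitem[Br\"and\'en and Huh(2020)]{BH}
P.~Br\"and\'en and J.~Huh. Lorentzian polynomials. \emph{Annals of Mathematics}, 192:821--891, 2020.

\bibitem[Brascamp and Lieb(1976)]{BL}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22:366--389, 1976.

\bibitem[Chen and Wang(2026)]{CW}
Z.~Chen and S.~Wang. High-dimensional ultra-log-concave distributions. arXiv:2609.23994, 2026.

\bibitem[Csikv\'ari and Imolay(2020)]{CI}
P.~Csikv\'ari and A.~Imolay. Covers, orientations and factors. \emph{Electronic Journal of Combinatorics}, 27, 2020.

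\bibitem[Frank and Tardos(1987)]{FT}
A.~Frank and \'E.~Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. \emph{Combinatorica}, 7:49--65, 1987.

\bibitem[Hyers and Ulam(1952)]{HU}
D.~H. Hyers and S.~M. Ulam. Approximately convex functions. \emph{Proceedings of the American Mathematical Society}, 3:821--828, 1952.

\bibitem[Leake and Mohammadi Yekta(2026)]{LMY}
J.~Leake and M.~Mohammadi Yekta. Log-concavity and approximate counting for totally unimodular polytopes. arXiv:2609.39917, 2026.

\bibitem[Levin and Learned-Miller(2023)]{LL}
B.~Levin and E.~Learned-Miller. Log-concavity of multinomial likelihood functions under interval censoring constraints on frequencies or their partial sums. arXiv:2311.02763, 2023.

\bibitem[Murota(2003)]{Murota}
K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem[Schrijver(1986)]{Schrijver}
A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

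\end{thebibliography}
\end{document}
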